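# The sample size exponent for screening monotone effects of independent features with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a constant factor in the exponent, how many observations are needed to screen monotone effects when nothing is modelled about the missing mechanism. The $p$ features are independent and continuous, and the response distribution is monotone in $s$ of them and free of the rest. Each response is missing at random with conditional probability at most $\eta\le0.9$. For marginal signals of size $\kappa\ge4\eta$, order $\kappa^{-2}\log(p/\kappa)$ observations suffice, as with complete data. For $\kappa\le c\eta$ and a list size $d$ with $3\le s\le d\le\min(\sqrt p,p/4)$, the minimax sample size satisfies
$$\log n^*\asymp s\log\Big(1+\frac{\eta}{\kappa\sqrt s}\Big)+\log\frac{\log p}{\kappa^2}.$$
The upper bound, attained by exhaustive search, rests on a new entropy theorem: Boolean functions of $N$ variables with total influence at most $K$ have $\varepsilon$-entropy at most $2^{C(1+K/\varepsilon)}\log(2N/\varepsilon)$. This also removes the logarithm from the exponent of the Bshouty–Tamon sample bound for learning monotone functions under the uniform distribution.

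**Key words:** Ultrahigh dimensional data, feature screening, missing at random, monotone regression, metric entropy, total influence

## 1. Introduction

When the number $p$ of features is exponential in a power of the sample size $n$, an analysis usually begins by discarding most of them. Marginal screening is attractive for this purpose because it does not fit a joint regression. Its sample size depends on $\log p$ and the marginal signal, however complicated the regression is.

For complete data, [1] introduced screening by marginal correlation and [2] gave a model-free version based on quantiles. Marginal indices can overlook active features in general. They cannot do so at the population level when the features are independent and each has a monotone effect. This class contains linear, generalized linear and monotone additive models, and allows interactions of every order.

For responses missing at random (MAR), [3] used inverse probability weights and [4] used nonparametric imputation. Wang, Gao and Lai [5] weighted the index of [2] and averaged over quantile levels. Their procedure leaves the response unmodelled but fits a sparse logistic model to the missing indicator. It is natural to ask what screening costs without that model. For estimating a mean, [6] showed that some restriction is necessary, [7] treated unstructured discrete covariates, and [8] gave black-box rates for related functionals. These results do not determine the cost of screening monotone effects.

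This paper finds that cost up to a constant in the exponent. The main difficulty is the upper bound, which requires the metric entropy of monotone functions in growing dimension $s$. For fixed dimension it is given in [9]. In growing dimension, the Fourier method of [10] gives $\exp\{O(\varepsilon^{-1}\sqrt s\log s)\}$ on the discrete cube, whereas the known lower bounds have exponent of order $\sqrt s/\varepsilon$ [11, 12]. A similar gap appears on the continuous cube [13]. For total influence $K$ and fixed accuracy, the best general exponent known to us is $O(K\log K)$, from [14]. The exponent $O(K/\varepsilon)$ would follow from the Fourier entropy–influence conjecture [15]. We prove this consequence directly, and neither use nor prove the conjecture.

Section 2 gives the screening method and the theorems. Section 3 works out three examples, and Section 4 concludes. All proofs are in Section 5.

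## 2. Monotone Feature Screening

Let $Y$ be the response and $\boldsymbol X=(X_1,\ldots,X_p)^T$ the features. Put $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. The data are $n$ independent copies of $(\boldsymbol X,\delta,\delta Y)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Screening method

Define
$$D_k(y,t)=\operatorname{Cov}(\mathbf 1\{Y>y\},\mathbf 1\{X_k>t\}),\qquad \omega_k=\sup_{y,t}|D_k(y,t)|,\qquad \mathcal A_\kappa=\{k:\omega_k\ge\kappa\}.$$
For continuous variables, $-D_k(Q_\tau(Y),t)$ is the index used in [2, 5] at the quantile $Q_\tau(Y)$. The goal is a short list containing $\mathcal A_\kappa$.

Let $\mathcal M_s$ be the class of Borel functions $[0,1]^s\to[0,1]$ that are nondecreasing in each coordinate, with the $L^1$ distance. An $\varepsilon$-net of a class is a subset within distance $\varepsilon$ of every member. The logarithm of its smallest size is the $\varepsilon$-entropy.

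The procedure takes a sparsity bound $s$, a bound $\eta$ on the missing probability, and the level $\kappa$. Split the data into three parts of size $\lfloor n/3\rfloor$.

*Step 1.* From the first part, compute the empirical distribution functions $\hat F_k$ of the features. Let $\mathcal Y$ consist of the observed responses in this part and $\mathcal T_k$ of the values of $X_k$. Add $-\infty$ to each set.

*Step 2.* If $\kappa\ge4\eta$, put $\hat m_y=0$. Otherwise put $\varepsilon=\kappa/(100\eta)$ and take a smallest $\varepsilon$-net of $\mathcal M_s$. Let $\mathcal G$ consist of all functions of $\boldsymbol x$ obtained by evaluating a member of the net at $s$ distinct features, each entered as $\hat F_k(x_k)$ or $1-\hat F_k(x_k)$. For $y\in\mathcal Y$, choose
$$\hat m_y\in\arg\min_{g\in\mathcal G}\ \max_{g',g''\in\mathcal G}\Big|\mathbb P_2\big[\delta\{\mathbf 1(Y>y)-g(\boldsymbol X)\}\operatorname{sign}\{g'(\boldsymbol X)-g''(\boldsymbol X)\}\big]\Big|,\tag{1}$$
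where $\mathbb P_2$ averages over the second part. This is minimum distance selection in the manner of [16].

*Step 3.* On the third part, let $\hat D_k(y,t)$ be the empirical covariance between $\mathbf 1\{X_k>t\}$ and
$$\delta\mathbf 1\{Y>y\}+(1-\delta)\hat m_y(\boldsymbol X).$$
Return $\hat{\mathcal A}=\{k:\hat\omega_k\ge\kappa/2\}$, where $\hat\omega_k=\max_{y\in\mathcal Y,t\in\mathcal T_k}|\hat D_k(y,t)|$.

### 2.2. Sure screening properties

We use the following conditions.

- **C1.** The features are independent, with unknown continuous distribution functions $F_k$.
- **C2.** There is a set $\mathcal A$ with $|\mathcal A|\le s\le p$ such that, for each $y$, $m_y(\boldsymbol X)=P(Y>y\mid\boldsymbol X)$ is a Borel function of $(F_k(X_k))_{k\in\mathcal A}$ that is monotone in each coordinate. The directions are unknown.
- **C3.** $P(\delta=1\mid\boldsymbol X,Y)=\pi(\boldsymbol X)\ge1-\eta$, where $0\le\eta\le0.9$.

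**Remark:** We take $\mathcal A$ to be minimal. Under (C1) and (C2), $\omega_k>0$ exactly when $k\in\mathcal A$. Condition (C3) imposes no smoothness, sparsity or parametric form on $\pi$.

Put
$$\psi(s,\varepsilon)=s\log\Big(1+\frac1{\varepsilon\sqrt s}\Big),\qquad \Psi=s\log\Big(1+\frac{\eta}{\kappa\sqrt s}\Big).$$

**Theorem 2.1.** *(Sure screening property) Assume (C1)–(C3) and $0<\kappa\le1/4$. If*
$$n\ge e^{C\Psi}+C(1+\eta s)^2\kappa^{-2}\log(p/\kappa),$$
*then $P(\mathcal A_\kappa\subseteq\hat{\mathcal A}\subseteq\mathcal A)\ge1-1/(pn)$. If $\kappa\ge4\eta$, the condition $n\ge C\kappa^{-2}\log(p/\kappa)$ suffices.*

Let $n^*$ be the least $n$ for which some rule, under every law satisfying (C1)–(C3), returns with probability at least $0.9$ a list of at most $d$ features containing $\mathcal A_\kappa$. The rule may be randomized and may know $s,\eta,\kappa$.

**Theorem 2.2.** *(Minimum sample size) If $3\le s\le d\le p/4$ and $0<\kappa\le c\eta$, then*
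$$n^*\ge ce^{c\Psi}+c\kappa^{-2}\log(p/d).$$
*This holds even if the features are known to be uniform, $\pi$ depends only on the active features, and $Y$ has a linear density on $[0,1]$ with values in $[1/4,7/4]$. If also $\kappa\le1/(32\sqrt s)$, it holds under the further restriction $\mathcal A_\kappa=\mathcal A$.*

Under the assumptions of Theorem 2.2, and for $d\le\sqrt p$, the two theorems give
$$\log n^*\asymp\Psi+\log(\kappa^{-2}\log p)$$
with absolute constants. Theorem 2.1 depends on the next two results.

**Theorem 2.3.** *(Entropy of monotone functions) For $s\ge1$ and $0<\varepsilon<1$, the $\varepsilon$-entropy of $\mathcal M_s$ is at most $e^{C\psi(s,\varepsilon)}$. For $s\ge3$ and $\varepsilon\le1/960$, it is at least $ce^{c\psi(s,\varepsilon)}$.*

Give $\{-1,1\}^N$ the uniform measure, and let $x^{\oplus i}$ be $x$ with coordinate $i$ reversed. For a real function $f$, define
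$$\partial_if(x)=\tfrac12\{f(x)-f(x^{\oplus i})\},\qquad \operatorname{Inf}(f)=\sum_i\|\partial_if\|_1.$$
For Boolean $f$, this is the total influence.

**Theorem 2.4.** *(Entropy under an influence bound) Let $K>0$ and $0<\varepsilon<1$. In the distance $P(f\ne g)$, the class of functions $f:\{-1,1\}^N\to\{-1,1\}$ with $\operatorname{Inf}(f)\le K$ has $\varepsilon$-entropy at most*
$$2^{C(1+K/\varepsilon)}\log(2N/\varepsilon).$$

## 3. Examples

**Example 3.1** (Retaining every active feature). Suppose all active features satisfy $\omega_k\ge\kappa=1/(32\sqrt s)$. By Bessel's inequality, this is the largest order of signal that $s$ independent features can share at one quantile level. If $\eta\le1/(128\sqrt s)$, then $O(s\log p)$ observations suffice. If $\eta\ge C/\sqrt s$, Theorem 2.2 applies with $\Psi\asymp\eta s$.

Now fix $\eta>0$ and $0<\xi<1$, and take $\log p\asymp n^\xi$ and $d=\lfloor n/\log n\rfloor$. Sure screening is possible for $s\le c\eta^{-1}\log n$ and impossible, uniformly over the model, for $s\ge C\eta^{-1}\log n$. With complete data it is possible for $s$ of order $n^{1-\xi}$. Thus sparsity, positivity and strong marginal signals do not replace a model for the missing mechanism such as the one in [5].

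**Example 3.2** (Retaining the dominant features). In the same regime, fix $\kappa\le c\eta$. Then $\Psi$ has order $\sqrt s$. The largest sparsity for which $\mathcal A_\kappa$ can be retained has order exactly $(\log n)^2$.

**Example 3.3** (Learning monotone functions). A nondecreasing Boolean function of $s$ variables has total influence at most $\sqrt s$. Minimizing the empirical error over the net of Theorem 2.4 therefore learns it to error $\varepsilon$ from $2^{O(\sqrt s/\varepsilon)}$ uniform examples. This matches the exponent in [11, 12], in the ranges where those lower bounds are stated. It is a bound on sample size and not on running time.

## 4. Conclusion

For independent features with monotone effects, missing responses can be ignored when their probability is small relative to the signal. Once it exceeds a constant multiple of the signal, an unmodelled mechanism forces a sample size exponential in $\Psi$. We have not determined the constant in the exponent, the best coefficient of $\log p$, or the location of the transition within $c\eta<\kappa<4\eta$. The procedure establishes what is statistically possible and is not computationally practical.

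## 5. Supplementary material: Technical Proofs

On the discrete cube, write $f=\sum_S\hat f(S)\chi_S$ with $\chi_S(x)=\prod_{i\in S}x_i$, and $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$. An unmarked norm is the $L^2$ norm. We use three facts from [17]:

- $T_\rho$ is an averaging operator for $0\le\rho\le1$.
- $\|T_{1/\sqrt3}f\|\le\|f\|_{4/3}$.
- $\operatorname{Inf}(f)=\sum_S|S|\hat f(S)^2$ for Boolean $f$.

Bernoulli's inequality gives
$$e^{\psi(s,\varepsilon)}\ge1+\sqrt s/\varepsilon,\qquad \psi(s,\varepsilon/a)\le a\psi(s,\varepsilon)\quad(a\ge1).\tag{2}$$

For a random function $G:\{-1,1\}^N\to[-1,1]$ and integers $j\ge0$, $T\ge1$, define
$$\Delta_G(j)=\min_{|\mathcal N|\le2^{2^j}}E\min_{g\in\mathcal N}\|G-g\|^2,\qquad \Lambda_T(G)=\sum_{j=0}^{T-1}\Delta_G(j).$$
Here $\mathcal N$ is a nonrandom set of real functions, called a codebook. The minimum exists by clipping to $[-1,1]$ and compactness. Since $\Delta_G$ is nonincreasing and at most one,
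$$\Lambda_T(G)\le u+\sum_{j<T}\Delta_G(j+u)\qquad(u=0,1,\ldots).\tag{3}$$
If $\Omega$ is independent of $G$, and $M$ is a message of at most $2^j$ bits computed from $(G,\Omega)$, then
$$\Delta_G(j)\le E\|G-E(G\mid M,\Omega)\|^2.\tag{4}$$
Indeed, for each value of $\Omega$ the conditional means form a codebook.

Lemma 5.1 compares $\Lambda_T$ with its value after half the variables are fixed, which halves the influence. Lemma 5.2 reduces the number of variables so that this comparison can be iterated with summable losses. Lemma 5.1 uses the idea of removing dependence by revealing random observations [18, 19]. Random partitions of the variables are also used in [14].

**Lemma 5.1.** *Let $G^\downarrow$ be obtained from $G$ by fixing each variable, independently with probability $1/2$, at a uniform value. Regard it as a function on the same cube. Then*
$$\Lambda_T(G)\le2\Lambda_T(G^\downarrow)+6\log_2T+8.$$

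*Proof.* Take a uniform subset $A$ of the coordinates and uniform points $x,y$, all independent and independent of $G$. Put $\xi=G(x_A,y_{A^c})$. The row $G(x_A,\cdot)$ and the column $G(\cdot,y_{A^c})$, as functions on the full cube, both have the law of $G^\downarrow$.

Fix optimal codebooks for $G^\downarrow$. Let $R_j(x)$ list the nearest codewords to the row at levels $0,\ldots,j$. Define $R'_k$ in the same way for the column. These lists use at most $2^{j+1}$ and $2^{k+1}$ bits. Write $R_j=R_j(x)$, and let $R_{-1}$ be empty.

For each pair $j,k\ge0$ with $j+k<T$, put $Q_k=T^42^{k+1}$. Independently draw $Q_k$ uniform points $x^{jk}_a$ and a uniform integer $q_{jk}\in\{0,\ldots,Q_k-1\}$. Let $\Omega$ consist of $A$ and these draws. Define
$$M_t=\big(R_j(x^{jk}_a):j+k\le t,\ 1\le a\le q_{jk}\big),\qquad \mathcal D_t=\sigma(M_t,\Omega,x,y),$$
with $M_{-1}$ empty. The message $M_t$ has at most $4T^62^t$ bits. Write $V(\mathcal D)=E\{\xi-E(\xi\mid\mathcal D)\}^2$ and $u=\lceil\log_2(4T^6)\rceil$. Since $(x,y)$ is independent of $(G,\Omega)$, (4) gives
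$$\Delta_G(t+u)\le V(\mathcal D_t).\tag{5}$$

Fix $j+k=t$. Given $q_{jk}=q$, the point $x$ is exchangeable with the unused point $x^{jk}_{q+1}$. Average over $q$ and apply the chain rule for mutual information, conditionally on all the other draws and the other parts of $M_t$. This gives
$$I(R'_k;R_j\mid\mathcal D_t)\le2^{k+1}/Q_k=T^{-4}.$$
Because $R_{j-1}$ is a function of $R_j$, the same bound holds conditionally on $\mathcal E=\sigma(\mathcal D_t,R_{j-1})$.

Put $W=E(\xi\mid\mathcal E,R_j)-E(\xi\mid\mathcal E)$ and $U=E(\xi\mid\mathcal E,R'_k)$. Let
$$\gamma=V(\mathcal E)-V(\mathcal E,R_j),\qquad \gamma'=V(\mathcal E,R'_k)-V(\mathcal E,R_j,R'_k).$$
Then $\gamma=EW^2=E(W\xi)$. Conditioning on $(\mathcal E,R_j,R'_k)$ and using Cauchy–Schwarz gives $E\{W(\xi-U)\}\le\sqrt{\gamma\gamma'}$. Since $|U|\le1$, Pinsker's inequality gives
$$E(WU)=E\big[W\{E(U\mid\mathcal E,R_j)-E(U\mid\mathcal E)\}\big]\le\sqrt\gamma\,\sqrt{2T^{-4}}.$$
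Hence $\sqrt\gamma\le\sqrt{\gamma'}+\sqrt2T^{-2}$, and so $\gamma\le\gamma'+5T^{-2}$.

Set $v_{t,k}=V(\mathcal D_t,R_{t-k},R'_k)$ for $t\ge k-1$. As $\mathcal D_{t-1}\subseteq\mathcal D_t$, we have $\gamma'\le v_{t-1,k}-v_{t,k}$. Summing over $j=0,\ldots,t$ yields
$$V(\mathcal D_t)\le V(\mathcal D_t,R_t)+\sum_{k=0}^t(v_{t-1,k}-v_{t,k})+5/T.$$
Predicting $\xi$ by the row codeword at $y$ shows that $V(\mathcal D_t,R_t)\le\Delta_{G^\downarrow}(t)$. The column codeword at $x$ shows that $v_{k-1,k}\le\Delta_{G^\downarrow}(k)$. Sum over $t<T$. For each $k$ the differences telescope, so
$$\sum_{t<T}V(\mathcal D_t)\le2\Lambda_T(G^\downarrow)+5.$$
Now apply (3) and (5). □

For a positive integer $r$, let $\mathcal C(r,N)$ consist of the random functions $G:\{-1,1\}^N\to[-1,1]$ with
$$E\operatorname{Inf}(G)\le r,\qquad E\sum_S\binom{|S|}{k}\hat G(S)^2\le r^k\quad\text{for all }k\ge1.$$
Passing to $G^\downarrow$ multiplies the left sides by $1/2$ and $2^{-k}$. It therefore maps $\mathcal C(2r,N)$ into $\mathcal C(r,N)$. For $G\in\mathcal C(r,N)$, the binomial theorem gives $E\sum_S(1+1/(2r))^{|S|}\hat G(S)^2\le2$, whence
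$$E\sum_{|S|>r^2}\hat G(S)^2\le2e^{-r/3}.\tag{6}$$

**Lemma 5.2.** *Put $N_r=2^{14r^2}$. For each $G\in\mathcal C(r,N)$ there is $G^\#\in\mathcal C(r,N_r)$ such that, for all $j\ge0$ and $0<\alpha\le1/2$,*
$$\Delta_G(j+u)\le\Delta_{G^\#}(j)+C\alpha+Ce^{-r/6},\qquad u=\big\lceil\log_2\{Cr^2\alpha^{-2}\log(2N)\}\big\rceil.$$

*Proof.* Independently of $G$, take a uniform map $h:\{1,\ldots,N\}\to\{1,\ldots,N_r\}$ and an independent uniform $z\in\{-1,1\}^N$. Define
$$f_{h,z}(w)=f\big((z_iw_{h(i)})_{i\le N}\big),\qquad G^\#=G_{h,z}.$$
Reversing $w_b$ reverses the coordinates in $h^{-1}(b)$. Reversing them one at a time shows that $E\operatorname{Inf}(G^\#)\le E\operatorname{Inf}(G)$. Each $\chi_S$ becomes $\chi_S(z)$ times a character of degree at most $|S|$. Averaging over $z$ removes the cross terms in the squared coefficients. Hence $G^\#\in\mathcal C(r,N_r)$.

We next use Friedgut's argument [20]. Let $J=\{i:\|\partial_iG\|_1\ge36^{-r^2}\}$. Since $|\partial_iG|\le1$,
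$$\sum_{|S|\le r^2,\ S\not\subseteq J}\hat G(S)^2\le3^{r^2}\sum_{i\notin J}\|\partial_iG\|_{4/3}^2\le3^{r^2}\sum_{i\notin J}\|\partial_iG\|_1^{3/2}\le2^{-r^2}\operatorname{Inf}(G).$$
Except with probability $r2^{-r^2}$, we have $\operatorname{Inf}(G)\le2^{r^2}$ and thus $|J|\le72^{r^2}$. In that case, $h$ fails to be injective on $J$ with probability at most $|J|^2/N_r\le2^{-r^2}$. Put
$$G^\circ=\sum_{S\subseteq J,\ |S|\le r^2}\hat G(S)\chi_S$$
if $h$ is injective on $J$, and $G^\circ=0$ otherwise. By (6),
$$\beta^2:=E\|G-G^\circ\|^2\le\min(1,Ce^{-r/3}).$$

By Hoeffding's inequality and a union bound, there are fixed points $\zeta_1,\ldots,\zeta_L$, with $L\le Cr^2\alpha^{-2}\log(2N)$, such that
$$\Big|L^{-1}\sum_l\chi_S(\zeta_l)\Big|\le\alpha\qquad(1\le|S|\le2r^2).$$
The coordinatewise products $z_l=\zeta_lz$ satisfy the same inequalities. Each $z_l$ is uniform and independent of $(G,h)$. Define $\|f\|_*^2=L^{-1}\sum_l\|f_{h,z_l}\|^2$, so that $E\|G-G^\circ\|_*^2=\beta^2$.

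Let $M$ list the nearest codewords to the $L$ functions $G_{h,z_l}$ in an optimal level $j$ codebook for $G^\#$. It has $L2^j$ bits. Let $\tilde G$ be a conditionally independent copy of $G$ given $(M,h,z)$. Half the expected squared distance between two such copies equals the mean squared error of the conditional mean. Thus (4) and the optimality of the conditional mean give
$$\Delta_G(j+u)\le\tfrac12E\|G-\tilde G\|^2,\qquad \tfrac12E\|G-\tilde G\|_*^2\le\Delta_{G^\#}(j).\tag{7}$$
Moreover, $(\tilde G,h,z)$ has the law of $(G,h,z)$, so $\tilde G^\circ$ has the same approximation errors as $G^\circ$.

Consider $f=G^\circ-\tilde G^\circ$. At most two sets in its Fourier support give any one character of $w$, one from each function. If distinct sets $S,S'$ do so, with coefficients $a,b$, then
$$L^{-1}\sum_l\{a\chi_S(z_l)+b\chi_{S'}(z_l)\}^2\ge(1-\alpha)(a^2+b^2).$$
Therefore $\|f\|_*^2\ge(1-\alpha)\|f\|^2$ for every realization. Minkowski's inequality gives
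$$(E\|G-\tilde G\|^2)^{1/2}\le2\beta+(1-\alpha)^{-1/2}\big\{(E\|G-\tilde G\|_*^2)^{1/2}+2\beta\big\}.$$
Squaring and using (7) proves the lemma. □

**Lemma 5.3.** *There is an absolute constant $r_0$ with the following property. If $r\ge r_0$ is a power of two and $G\in\mathcal C(r,N)$, then some codebook with $\log|\mathcal N|\le2^{Cr}\log(2N)$ satisfies $E\min_{g\in\mathcal N}\|G-g\|^2\le1/16$.*

*Proof.* For each power of two $r\ge1$, put $t_r=17r^4$. Polynomials of degree at most $r^2$ in $N_r$ variables form a space of dimension $b\le(N_r+1)^{r^2}$. Its unit ball has an $e^{-r}$-net of size at most $(3e^r)^b\le2^{2^{t_r}}$. By (6),
$$\Delta_G(j)\le3e^{-r/3}\qquad(j\ge t_r,\ G\in\mathcal C(r,N_r)).\tag{8}$$

Define $\phi(r)=\sup\{\Lambda_{t_{2r}}(G):G\in\mathcal C(r,N_r)\}$. For $G\in\mathcal C(2r,N_{2r})$, apply in turn (8), Lemma 5.1, and Lemma 5.2 with $\alpha=1/t_{2r}$ together with (3):
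$$\Lambda_{t_{4r}}(G)\le\Lambda_{t_{2r}}(G)+C\le2\Lambda_{t_{2r}}(G^\downarrow)+C\log(2r)\le2\phi(r)+C\log(2r).$$
The last step uses $\log N_{2r}=O(r^2)$ and $t_{2r}e^{-r/6}\le C$. Hence
$$\frac{\phi(2r)}{2r}\le\frac{\phi(r)}r+\frac{C\log(2r)}r.$$
The increments are summable over powers of two, and $\phi(1)\le t_2$. Thus $\phi(r)\le C_0r$ for an absolute constant $C_0$.

Now let $G\in\mathcal C(r,N)$ and $j=\lceil32C_0r\rceil$. For large $r$ we have $j<t_{2r}$, so $\Delta_{G^\#}(j)\le\phi(r)/(j+1)\le1/32$. Lemma 5.2, with a small absolute $\alpha$ and large $r_0$, gives $\Delta_G(j+u)\le1/16$. Finally, $2^{j+u}\le2^{Cr}\log(2N)$. □

The lower bounds use a continuous version of Talagrand's random monotone function [21]. Longer terms covering a thinner region were used for property testing in [22].

**Lemma 5.4.** *Let $q\ge1$ be an integer, $0<a\le1$ and $\theta=1/(a\sqrt q)$. There is a finite Borel partition $B_-,B_+,B_1,\ldots,B_J$ of $[0,1]^q$ with two properties.*

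*(i) A function equal to $0$ on $B_-$, to $1$ on $B_+$, and to any constant in $[0,1]$ on each cell $B_i$ is nondecreasing.*

*(ii) With $|B|$ denoting volume, $\mu=\sum_{i=1}^J|B_i|$ and $\nu=\sum_{i=1}^J|B_i|^2$ satisfy*
$$\mu\ge a/240,\qquad \nu\le240\,\mu a^{-1}(1+\theta/2)^{-q}.$$

*Proof.* Put $\rho(z)=\prod_jz_j^\theta$, and let $Z$ be uniform. The variable $-\log\rho(Z)$ is nonnegative with standard deviation $1/a$. By Chebyshev's inequality, some interval of length $4/a$ carries probability at least $3/4$. It meets at most $6/a$ intervals $[l,l+1)$ with integer $l$. So for some integer $l\ge0$, the set
$$W=\{z:e^{-l-1}<\rho(z)\le e^{-l}\}$$
has volume at least $a/8$.

Draw $J=\lfloor e^l\rfloor$ independent points $v_i$ with $P(v_i\le z)=\rho(z)$. Let $B_i$ consist of those $z\in W$ for which $v_i$ is the only drawn point below $z$. Let $B_+$ consist of the points with $\rho(z)>e^{-l}$ and the points of $W$ above at least two $v_i$. Let $B_-$ be the rest. Both $\rho(z)$ and $\{i:v_i\le z\}$ increase with $z$, which proves (i).

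For $z\in W$, we have $1/(2e)\le J\rho(z)\le1$, so $J\rho(z)\{1-\rho(z)\}^{J-1}\ge1/15$. Hence $E\mu\ge a/120$. For $z,z'\in W$,
$$J\rho(z\wedge z')\le\exp\Big\{-\frac\theta2\sum_j|\log z_j-\log z'_j|\Big\}.$$
The absolute difference of two independent standard exponential variables is standard exponential. Therefore $E\nu\le(1+\theta/2)^{-q}$. Some realization consequently satisfies
$$\mu-\frac a{240}(1+\theta/2)^q\nu\ge\frac a{240},$$
which gives (ii). □

We now prove the theorems. Theorem 2.1 uses Theorem 2.3, which uses Theorem 2.4, which uses only Lemma 5.3.

**Proof of Theorem 2.1.** Put $\beta=C\sqrt{\log(pn)/n}$. The constants are chosen so that the concentration events below hold together with probability at least $1-1/(pn)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [23] states that an empirical distribution function of $n_1$ observations has uniform error above $\beta$ with probability at most $2e^{-2n_1\beta^2}$. Apply it in the first part to each feature, and to the variable equal to $Y$ when $\delta=1$ and $+\infty$ otherwise. Then $\max_k\|\hat F_k-F_k\|_\infty\le\beta$. Round $y,t$ down to $y'\in\mathcal Y$ and $t'\in\mathcal T_k$. Since $\pi\ge0.1$, we get $P(y'<Y\le y)\le20\beta$ and $P(t'<X_k\le t)\le2\beta$. Thus
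$$|D_k(y,t)-D_k(y',t')|\le22\beta.\tag{9}$$

Condition on the first part, and suppose $\kappa<4\eta$. Moving the uniform argument of a monotone $[0,1]$-valued function by at most $\beta$ changes it by at most $2\beta$ in $L^1$. By independence, we may replace $F_k$ with $\hat F_k$ one coordinate at a time. So for each $y$, some $g_y\in\mathcal G$ satisfies
$$E|g_y-m_y|\le\varepsilon':=\varepsilon+2s\beta.$$
Theorem 2.3 and (2) give $\log|\mathcal G|\le e^{C\Psi}+s\log(2p)$. By Hoeffding's inequality, all averages in (1) are within
$$\beta'=C\sqrt{\{\log|\mathcal G|+\log(pn)\}/n}$$
of their means $E\{\pi(m_y-g)\operatorname{sign}(g'-g'')\}$. The criterion is at most $\varepsilon'+\beta'$ at $g_y$, and hence at $\hat m_y$. Taking $(g',g'')=(\hat m_y,g_y)$ gives $E(\pi|\hat m_y-g_y|)\le2\varepsilon'+2\beta'$. Therefore
$$E|\hat m_y-m_y|\le21\varepsilon'+20\beta'.$$

Now condition on the first two parts. The imputed variable in Step 3 has conditional mean $m_y+(1-\pi)(\hat m_y-m_y)$ given $\boldsymbol X$. Its covariance with $\mathbf 1\{X_k>t\}$ differs from $D_k(y,t)$ by at most $\eta E|\hat m_y-m_y|$. Hoeffding's inequality over the grids and (9) give
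$$\max_k|\hat\omega_k-\omega_k|\le0.21\kappa+C(1+\eta s)\sqrt{\frac{\log(pn)}n}+C\eta\sqrt{\frac{e^{C\Psi}}n}.$$
By (2), $e^\Psi\ge1+\eta/\kappa\ge5/4$. The stated sample size therefore makes the right side less than $\kappa/2$.

If $\kappa\ge4\eta$, the same argument with $\hat m_y=0$ gives the bound $\eta+C\beta<\kappa/2$. Since $\omega_k=0$ outside $\mathcal A$, both assertions follow. □

**Proof of Theorem 2.2.** Let the features be uniform on $[0,1]$. For a function $m(\boldsymbol x)\in[0,1]$, give $Y$ the conditional density
$$1+\{2m(\boldsymbol x)-1\}(2y-1),\qquad0\le y\le1.$$
If $m$ is nondecreasing and depends on at most $s$ features, (C2) holds. Moreover,
$$D_k(y,t)=2y(1-y)\operatorname{Cov}(m,\mathbf 1\{X_k>t\}).\tag{10}$$

Apply Lemma 5.4 with $q=s-1$ and $a=7680\kappa/\eta\le1$. Put $Z=(X_1,\ldots,X_q)$. Choose $k$ uniformly from $\{s,\ldots,p\}$, and put $U=\mathbf 1\{X_k>1/2\}$. Draw independent fair bits $\sigma_i$. On $Z\in B_i$, define
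$$b=(1-\eta/2)\sigma_i+\eta U/2,\qquad \pi=1-\eta\mathbf 1\{U=\sigma_i\}.$$
Put $b=0$ on $B_-$ and $b=1$ on $B_+$, with $\pi=1$ on both. Let $g(Z)$ indicate that more than half the coordinates of $Z$ exceed $1/2$, and take $m=(b+g)/2$.

Every realization satisfies (C1)–(C3). Since $Em\in[1/8,3/4]$, the density of $Y$ is as asserted. By (10), $\omega_k=\eta\mu/32\ge\kappa$. Each of the first $q$ features is pivotal for $g$ with probability
$$2^{-(q-1)}\binom{q-1}{\lfloor q/2\rfloor}\ge\frac1{2\sqrt q}.$$
Its threshold indicators have nonnegative covariance with $b$, so its utility is at least $1/(32\sqrt s)$.

On a cell $B_i$, averaging over $\sigma_i$ gives
$$E_\sigma\pi=1-\eta/2,\qquad E_\sigma(\pi b)=\tfrac12(1-\eta/2)$$
for both values of $U$. These two quantities and $g(Z)$ determine the averaged law of $(\delta,\delta Y)$ given $\boldsymbol X$. If no cell contains two sample points, the bits used by different observations are independent. On that event, the law of the data does not depend on $k$. Every rule thus has average success probability at most
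$$\frac d{p-s+1}+\binom n2\nu\le\frac13+\frac{n^2\nu}2.$$
Hence $n^*\ge\nu^{-1/2}$. For $q\ge2$, Bernoulli's inequality gives $1/a\le\theta q\le4(1+\theta/2)^{q/2}$. So $\nu\le960(1+\theta/2)^{-q/2}$, and (2) yields $n^*\ge ce^{c\Psi}$.

For the second term, take $\pi=1$ and $m=1/2+4\kappa(2U-1)$, with $k$ uniform on $\{1,\ldots,p\}$. Then $\mathcal A=\{k\}$ and $\omega_k=\kappa$. The Kullback–Leibler divergence of one observation from the law with $m=1/2$ is at most its chi-squared divergence, $64\kappa^2/3$. Under that reference law, a list of at most $d$ features contains $k$ with probability at most $d/p$. Data processing gives
$$0.9\log(p/d)-\log2\le22n^*\kappa^2.$$
Since $p/d\ge4$, the second term follows. □

**Proof of Theorem 2.3.** First let $f:[0,1]^s\to\{-1,1\}$ be nondecreasing. Put $v=1/(\varepsilon\sqrt s)$, and let $b\ge0$ be the least integer with $2^{b/2}\ge v$. Let $B>b$ be the least integer with $2^B\ge s/\varepsilon$. Rounding every argument down to $B$ binary digits changes $f$ on a set of volume at most $s2^{-B}\le\varepsilon$. We keep the name $f$ for the rounded function, which is still nondecreasing.

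Fix all coordinates except the $i$th, so that $f$ switches at a threshold $t\in[0,1]$. Reversing digit $j$ of this coordinate changes $f$ with probability at most $2\min(2^{-j},t,1-t)$. This bound equals the integral over $x_i$ of $f(x)\xi_j(x_i)$, where
$$\xi_j(u)=\mathbf 1\{u\ge1-2^{-j}\}-\mathbf 1\{u<2^{-j}\}.$$
By Cauchy–Schwarz, the $s$ digits in position $j$ have total influence at most $\|\sum_i\xi_j(x_i)\|=\sqrt{2s}\,2^{-j/2}$. The digits after position $b$ therefore have total influence at most $K=4\sqrt s\,2^{-b/2}$.

Put $\lambda=K/\varepsilon$ and $\psi=\psi(s,\varepsilon)$. The choice of $b$ gives
$$\lambda\le4s\min(v,1)\le C\psi,\qquad 2^{bs}\le e^{3\psi}.$$
Apply Theorem 2.4 on $N=s(B-b)$ variables, with accuracy $2^l\varepsilon$ and influence bound $2^l\varepsilon\lambda$, for every integer $l\ge0$ with $2^l\varepsilon<1$. By (2), the union of these nets has logarithmic size at most $e^{C\psi}$. It approximates every Boolean $g$ within $\varepsilon+2\operatorname{Inf}(g)/\lambda$.

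Use this union separately for each of the $2^{bs}$ settings of the leading digits. The restrictions of $f$ have average influence at most $K$, so the average error is at most $3\varepsilon$. Including rounding, all nondecreasing indicators are covered at radius $4\varepsilon$ by a family of logarithmic size at most $e^{C\psi}$.

Each $m\in\mathcal M_s$ is within $\varepsilon$ of $\varepsilon\sum_{1\le l\le1/\varepsilon}\mathbf 1\{m\ge l\varepsilon\}$. Covering the summands gives radius $5\varepsilon$ and multiplies the logarithmic size by at most $1/\varepsilon\le e^\psi$. Moving the centres into $\mathcal M_s$ at most doubles the radius. Rescaling $\varepsilon$ and using (2) proves the upper bound.

For the lower bound, apply Lemma 5.4 with $q=s$ and $a=960\varepsilon$, so that $\mu\ge4\varepsilon$. Give the cells independent fair values in $\{0,1\}$ to obtain a random $m\in\mathcal M_s$. For fixed $g$, the distance $\|m-g\|_1$ has mean at least $\mu/2$, and cell $i$ changes it by at most $|B_i|$. Hoeffding's inequality gives
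$$P(\|m-g\|_1\le\varepsilon)\le e^{-\mu^2/(8\nu)}.$$
The entropy is thus at least $\mu^2/(8\nu)\ge ca^2(1+\theta/2)^s$. For $s\ge3$, we have $1/a\le6(1+\theta/2)^{s/3}$. The entropy is therefore at least $c(1+\theta/2)^{s/3}\ge ce^{c\psi}$. □

**Proof of Theorem 2.4.** Take a maximal family $\mathcal F$ in the class whose pairwise distances exceed $\varepsilon$. It is an $\varepsilon$-net. Choose an odd integer $\ell\in[1/\varepsilon,3/\varepsilon]$, and form the tensor powers
$$f^\otimes(x^1,\ldots,x^\ell)=\prod_{i=1}^\ell f(x^i).$$
These have influence at most $3K/\varepsilon$. Distinct members of $\mathcal F$ have inner product at most $1-2\varepsilon$. Since $\ell$ is odd, their tensor powers have inner product at most $e^{-2}$, and so are more than $1.3$ apart in $L^2$.

Let $r$ be the least power of two with $r\ge\max(r_0,300K/\varepsilon)$. Put $\rho=1-1/r$ and $G_f=T_\rho f^\otimes$. Then
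$$\|G_f-f^\otimes\|^2\le\operatorname{Inf}(f^\otimes)/r\le1/100,$$
so distinct $G_f$ are more than one apart. Averaging gives $|G_f|\le1$ and $\operatorname{Inf}(G_f)\le r$. The inequality $\binom jk(1-\rho)^k\rho^{j-k}\le1$ gives $\binom jk\rho^{2j}\le r^k$. Thus $G_f$, with $f$ uniform on $\mathcal F$, belongs to $\mathcal C(r,\ell N)$.

Take the codebook $\mathcal N$ of Lemma 5.3. By Markov's inequality, at least three quarters of the $G_f$ lie within $1/2$ of a codeword. No codeword lies within $1/2$ of two of them. Hence $|\mathcal F|\le\frac43|\mathcal N|$, and
$$\log|\mathcal F|\le2^{Cr}\log(2\ell N)\le2^{C(1+K/\varepsilon)}\log(2N/\varepsilon).\qquad\square$$
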